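# Bounding Dynamic Infinitesimal Policy Effects under Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic infinitesimal policy effects (IPEs) measure how long-term outcomes respond when each status-quo action is slightly modified. We ask what they reveal when the decision maker also uses private information that affects outcomes only through her actions, so that sequential unconfoundedness holds exactly. We derive the sharp long-horizon identified set for the effect of modifying her actions, given an overlap-type condition and a bound $\kappa$ on the mutual information between the private variable and the whole trajectory. In stationary problems the set has a closed form governed by one identified correlation $\varrho$, and it excludes zero if and only if $\kappa<\pi|\varrho|/2$. Thus any budget above $\pi/2$ nats, about 2.3 bits in total, can reverse the sign of the effect while changing every action probability by a factor that tends to one. We also obtain the sharp set for normalized marginal policy effects. No Markov assumption is needed.

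## 1 Introduction

Platforms, clinicians and public agencies make long sequences of decisions, and analysts use the resulting records to predict what different decisions would achieve. Without Markov structure, evaluating an arbitrary new policy can require a sample size exponential in the horizon $T$. Lai and Wager (2026) show that small changes are far more tractable. They pass each status-quo action through a Markov kernel, such as a price markup or a dose adjustment, and define the infinitesimal policy effect (IPE) as the derivative of welfare in the size of this modification. Under sequential unconfoundedness and regularity conditions, the IPE has a doubly robust estimator whose asymptotic variance is polynomial in $T$.

The IPE supposes that, after an action has been modified, later actions are still proposed from their observed conditional law given the recorded history. An actual decision maker need not respond in this way. If she paces herself toward a private target, a markup today may be offset by discounts later. The target need not be a confounder, since it may be independent of all potential outcomes. In this paper, we ask how much the IPE says about the effect of modifying her actions when she has only a little private information.

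Our main finding is an exact answer at long horizons. Let $\sigma_H$ and $\sigma_D$ be the per-period standard deviations of the policy score and of the advantage function, and let $\varrho$ be their correlation. The per-period IPE is then $\sigma_H\sigma_D\varrho$. If the trajectory carries at most $\kappa$ nats of information about the private variable, the smallest per-period effect compatible with the data converges to
$$
\sigma_H\sigma_D\cos\omega,\qquad\text{where}\qquad \cos\omega+\kappa\,\frac{\sin\omega}{\omega}=\varrho .
$$
The formula is sharp for every observed law that satisfies our averaging and smoothness conditions, with discrete or continuous actions. Setting $\omega=\pi/2$ shows that a positive sign is lost at $\kappa=\pi\varrho/2$. This budget does not grow with $T$, so the information needed per decision vanishes.

### 1.1 Related Work

Interventions that modify the natural value of treatment are known to require more than the usual sequential unconfoundedness (Richardson and Robins, 2013; Young et al., 2014). Díaz et al. (2023, Theorem 1) distinguish a modified treatment policy from a stochastic intervention that draws from the modified observed law. Their identification of the former also rules out unmeasured common causes of successive treatments. The IPE is the derivative of the stochastic intervention, and we study the derivative of the modified treatment policy. Ortega et al. (2021) describe a related failure of sequence models that treat imposed actions as evidence. The existence of a gap is therefore known. To our knowledge, its sharp size has not been determined.

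Longitudinal sensitivity analysis has concentrated on confounding between treatments and outcomes (Bonvini et al., 2022; Tan, 2023). Closest to our setting, Shen et al. (2026) characterize sharp bounds for incremental propensity score interventions through an optimization problem. Their intervention is built from observed propensities, so it is point identified in our model. Chernozhukov et al. (2026) bound omitted variable bias by comparing long and short Riesz representers, and our Lemma 1 starts from their projection identity. The added difficulty here is that the biases of all periods must come from one private variable, which the actions gradually reveal.

Our extremal decision maker acts in proportion to the part of a Gaussian variable that has not yet been revealed. This device comes from feedback coding (Schalkwijk and Kailath, 1966) and insider trading (Kyle, 1985). Viswanathan and Xing (2026) study a Kyle model with a mutual information cost, which is charged for acquiring the signal, whereas ours limits what the actions reveal. Bounding a bias by mutual information, as in Proposition 2, follows Russo and Zou (2016).

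## 2 Implemented Policy Effects

We follow the notation of Lai and Wager (2026). All spaces are standard Borel. A trajectory $Z=(X_1,A_1,Y_1,\ldots,X_T,A_T,Y_T)$ of covariates, actions and outcomes has law $P$. The history preceding $A_t$ is $S_t$, and $S_{T+1}=Z$. The conditional law of $A_t$ is $\pi_t=\pi_t(\cdot\mid S_t)$. Welfare is $\Gamma=\sum_t\gamma^{t-1}Y_t$, with outcomes in a bounded set. We write $\|\cdot\|$ for the $L^2$ norm under the status quo.

A convolutional perturbation replaces a proposed action $a$ by a draw from a kernel $M_{t,\varepsilon}(\cdot\mid a,S_t)$, where $M_{t,0}$ is the identity. A random signed measure $\mu$ on actions has *forward derivative* $L_t^*\mu$ if
$$
\mathbb E\,\big\|\mu M_{t,\varepsilon}-\mu-\varepsilon L_t^*\mu\big\|_{\rm TV}=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0. \tag{1}
$$
We assume that $L_t^*\pi_t=H_t\pi_t$ for a square-integrable score $H_t=H_t(S_t,A_t)$. The IPE $\Theta$ is the right derivative of expected welfare at $\varepsilon=0$ when every $\pi_t$ is replaced by $\pi_tM_{t,\varepsilon}$. In terms of the advantage $D_t=\mathbb E[\Gamma\mid S_t,A_t]-\mathbb E[\Gamma\mid S_t]$, the policy-gradient formula of Lai and Wager (2026, Theorem 2) reads
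$$
\Theta=\sum_{t=1}^T\mathbb E[H_tD_t].
$$

We now allow the observed policy to be an average over something the analyst does not see.

**Definition 1 (Decision maker).** A decision maker consists of a private variable $U$, independent of $X_1$, and kernels $\pi_t^U=\pi_t^U(\cdot\mid S_t)$ such that:

1. given $(U,S_t)$, the action $A_t$ has law $\pi_t^U$;
2. given $(U,S_t,A_t)$, the pair $(Y_t,X_{t+1})$ has law $P(\cdot\mid S_t,A_t)$;
3. the trajectory $Z$ has marginal law $P$.

She is *regular* if $L_t^*\pi_t^U=h_t\pi_t^U$ for square-integrable private scores $h_t=h_t(U,S_t,A_t)$. Her *implemented effect* $\Theta_U$ is the right derivative of expected welfare at $\varepsilon=0$ when every $\pi_t^U$ is replaced by $\pi_t^UM_{t,\varepsilon}$.

The decision maker sees the executed actions, and any randomness that she remembers is part of $U$. We may take $U$ and her randomization to be independent of the potential outcomes. Given $S_t$ and all potential outcomes, the likelihood of $U$ is then $\prod_{s<t}\pi_s^U(A_s\mid S_s)$, which does not involve the potential outcomes beyond $S_t$. Sequential unconfoundedness thus holds whether or not $U$ is recorded.

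**Example 1 (Private quota).** Let $\gamma=1$, let $Y_t=A_t\in\{0,1\}$ be independent fair coin flips, and let the perturbation reset an action to 1 with probability $\varepsilon$. Then $\Theta=T/2$. The same data arise if the decision maker draws a quota $U\sim\mathrm{Binomial}(T,1/2)$ and spreads what remains of it uniformly over the remaining periods. A reset now raises the total only if the quota is already exhausted, so $\Theta_U=\sum_t2^{-(T-t+1)}<1$.

Our analysis rests on two identities. For a regular decision maker, define the cumulative private score, its hidden part, and the portion of the hidden part revealed by $A_t$:
$$
N_t=\sum_{s\le t}h_s,\qquad W_t=N_t-\mathbb E[N_t\mid S_{t+1}],\qquad r_t=\mathbb E[W_{t-1}\mid S_t,A_t].
$$

**Lemma 1 (Hidden-score identities).** *For a regular decision maker, $\Theta_U$ exists, $\mathbb E[h_t\mid S_t,A_t]=H_t$, and*
$$
\Theta_U=\Theta+\sum_{t=1}^T\mathbb E[D_tr_t], \tag{2}
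$$
$$
\|W_t\|^2=\sum_{s\le t}\Big\{\|h_s-H_s\|^2-2\,\mathbb E[H_sr_s]-\|r_s\|^2\Big\}. \tag{3}
$$

By (2), bias arises when hidden score is revealed in the direction of the advantage. By (3), revealing it in the direction opposite to $H_t$ can make the hidden part grow.

We measure the departure from the observed policy by two budgets,
$$
I(U;Z)\le\kappa,\qquad \sum_{t=1}^T\|h_t-H_t\|^2\le\Delta, \tag{4}
$$
where $I$ is mutual information in nats. The second constraint plays the role of overlap for the private policy; see Example 2.

**Proposition 2 (Finite-horizon bound).** *Suppose that, given $S_t$, the variables $H_t$ and $D_t$ are sub-Gaussian with variance proxies $b_H^2$ and $b_D^2$. Then every regular decision maker satisfying (4) has*
$$
\frac{|\Theta_U-\Theta|}{T}\le b_Hb_D\,\kappa+b_D\sqrt{\frac{2\kappa\Delta}{T}}.
$$

**Remark 1 (Choice of covariates).** The quantity $\Theta_U$ is itself an IPE, namely that of an analyst who records $U$ as a baseline covariate. Our results therefore also describe how far apart two analysts can be when both use the same perturbation and both have an unconfounded design. When $T=1$ they agree, since $r_1=0$.

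## 3 Sharp Bounds at Long Horizons

We now consider a sequence of problems indexed by $T$. Write $\zeta_t=(H_t,D_t)^\top$, $\Sigma_t=\mathbb E[\zeta_t\zeta_t^\top\mid S_t]$ and $\chi_B(x)=B\tanh(x/B)$.

**Assumption 1 (Averaging).** The variables $H_t^2+D_t^2$ are uniformly integrable over $t$ and $T$. There is a continuous positive semidefinite matrix function $\Sigma(\cdot)$ on $[0,1]$ such that, for each $\tau$,
$$
\frac1T\sum_{t\le\tau T}\Sigma_t\ \to_p\ \int_0^\tau\Sigma .
$$

**Assumption 2 (Smooth tilts).** For each integer $B\ge1$ and $\xi\in\{\chi_B(H_t),\chi_B(D_t)\}$, we have $L_t^*(\xi\pi_t)=\dot\xi\,\pi_t$ with $\|\dot\xi\|\le C_B$, where $C_B$ does not depend on $t$ or $T$.

Section 4 gives sufficient conditions. Assumption 2 is used only to show that the bounds are attained.

Fix any $\Delta_T\to\infty$ with $\Delta_T=o(T)$. The identified set $\mathcal I_T(\kappa)$ is the set of values $\Theta_U/T$ over regular decision makers satisfying (4) with $\Delta=\Delta_T$. Its limit will not depend on the choice of $\Delta_T$.

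For functions $f,g:[0,1]\to\mathbb R^2$, define pointwise $\langle f,g\rangle=f^\top\Sigma g$ and $|f|^2=\langle f,f\rangle$. Let $e_H=(1,0)^\top$ and $e_D=(0,1)^\top$, so that $\Theta/T\to\theta:=\int_0^1\langle e_H,e_D\rangle$. Given $f$, put
$$
F(\tau)=\int_0^\tau\langle f,e_H\rangle,\qquad v(\tau)=\Big(1+\int_0^\tau|f|^2\Big)^{-1}. \tag{5}
$$

**Theorem 3 (Reduction to one Gaussian variable).** *Under Assumptions 1 and 2, for every $\kappa\ge0$, the set $\mathcal I_T(\kappa)$ converges in Hausdorff distance to*
$$
\mathcal I(\kappa)=\Big\{\theta-\int_0^1Fv\,\langle f,e_D\rangle\ :\ \int_0^1|f|^2\le e^{2\kappa}-1\Big\}. \tag{6}
$$
*Every point of $\mathcal I(\kappa)$ is approached by decision makers for whom $U$ is scalar and $d\pi_t^U/d\pi_t\to1$ uniformly.*

Up to truncation, these decision makers draw $U\sim\mathcal N(0,1)$ and use
$$
\frac{d\pi_t^U}{d\pi_t}=1+\frac{U-\mathbb E[U\mid S_t]}{\sqrt T}\;f(t/T)^\top\zeta_t .
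$$
This is a soft version of the quota in Example 1, and $v$ is the limiting posterior variance of $U$. When $\Sigma$ is constant, the optimization in (6) can be solved.

**Theorem 4 (Closed form).** *Suppose in addition that $\Sigma$ is constant, with variances $\sigma_H^2,\sigma_D^2>0$ and correlation $\varrho$. For $\rho\in(-1,1]$ and $\kappa>0$, let $\omega(\rho,\kappa)$ be the unique solution in $(\arccos\rho,\pi)$ of*
$$
\frac{\omega\,(\rho-\cos\omega)}{\sin\omega}=\kappa. \tag{7}
$$
*Set $\omega(\rho,0)=\arccos\rho$ and $\omega(-1,\kappa)=\pi$. Then*
$$
\mathcal I_T(\kappa)\ \to\ \sigma_H\sigma_D\,\big[\cos\omega(\varrho,\kappa),\ -\cos\omega(-\varrho,\kappa)\big].
$$
*This interval excludes zero if and only if $\kappa<\pi|\varrho|/2$. It contains values of both signs if and only if $\kappa>\pi|\varrho|/2$.*

The number $\pi|\varrho|/2$ is thus an identified breakdown value for the sign of the effect. It is largest when the perturbation is aligned with the advantage, and it never exceeds $\pi/2$.

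Lai and Wager (2026, Remark 2) also consider marginal policy effects, which divide the IPE by the induced change in the amount of treatment. These can be much more stable. Let $\Gamma^c$ be a second bounded cumulative outcome, such as total dose, and mark its associated quantities with a superscript $c$.

**Corollary 5 (Normalized effects).** *Suppose Assumptions 1 and 2 hold with constant $\Sigma$ for $\Gamma^c$ and for each $\Gamma-\mu\Gamma^c$, $\mu\in\mathbb R$. Let $\sigma_D(\mu)$ be the value of $\sigma_D$ for $\Gamma-\mu\Gamma^c$. If $\theta^c>0$ and $\kappa<\pi\varrho^c/2$, the identified set for $\Theta_U/\Theta_U^c$ converges to*
$$
\Big\{\mu:\ |\theta-\mu\theta^c|\le\frac{2\kappa}{\pi}\,\sigma_H\,\sigma_D(\mu)\Big\}.
$$

Since $\sigma_D(\mu)^2$ is quadratic in $\mu$, the endpoints solve a quadratic equation. The set is a single point when $D_t=\mu_0D_t^c$ for a constant $\mu_0$, that is, when each unit of treatment has the same value.

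**Remark 2 (Nonstationary problems).** A finite budget reverses the sign for any profile $\Sigma(\cdot)$ with $\theta\ne0$. Let $j(\tau)=\int_0^\tau|e_H|^2$ and $f=\sqrt{2k}\,e^{kj}e_H$. This choice needs $\kappa=kj(1)$, and its value in (6) is $\int_0^1(2e^{-kj}-1)\langle e_H,e_D\rangle$. The value tends to $-\theta$ as $k\to\infty$.

## 4 Examples

Assumption 1 is a law of large numbers. Given uniform integrability, the weak law for martingale differences lets us replace $\Sigma_t$ by $\zeta_t\zeta_t^\top$. The assumption then holds with constant $\Sigma$ whenever $T^{-1}\sum_t\|\zeta_t-\zeta_t^\infty\|^2\to0$ for a stationary ergodic square-integrable sequence $\zeta_t^\infty$, which need not be Markov.

A simple case is an undiscounted, irreducible and aperiodic finite Markov decision process in steady state, with a time-homogeneous policy and perturbation. There $D_t$ approaches the average-reward advantage geometrically in $T-t$. Discounting with $\gamma=e^{-\beta/T}$ multiplies the limiting advantage by $e^{-\beta\tau}$, and is covered by Theorem 3.

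**Example 2 (Action swaps).** Let the action set be finite, and suppose that with probability $\varepsilon$ the action is redrawn from a kernel $K_t$. Then $L_t^*\mu=\mu K_t-\mu$, and Assumption 2 follows from Assumption 1 because $|\dot\xi|\le B(H_t+2)$.

Suppose also that $\pi_t^U\ge\eta>0$. Then $|h_t-H_t|\le2\eta^{-2}\sum_a|\pi_t^U(a)-\pi_t(a)|$, and Pinsker's inequality gives
$$
\sum_t\|h_t-H_t\|^2\le8\kappa/\eta^4.
$$
Hence, if the observed action probabilities are bounded below by a constant larger than $\eta$, the results of Section 3 hold with the second constraint in (4) replaced by ordinary overlap, $\pi_t^U\ge\eta$.

Some condition of this kind is needed. In Example 1, the decision maker could fix her first two actions in advance and stop treating forever if either is overridden. This gives $\Theta_U/\Theta\to0$ with only $2\log2<\pi/2$ nats.

**Example 3 (Location shift).** Let actions be real and be shifted by $\varepsilon$, with $\pi_t\in W^{1,1}(\mathbb R)$. Then $\dot\xi=H_t\xi-\partial_a\xi$. Under Assumption 1, Assumption 2 therefore holds if $H_t$ and $D_t$ are locally absolutely continuous in the action, with derivatives uniformly bounded in $L^2$. For a Gaussian policy with fixed variance, this is a condition on $D_t$ alone.

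Table 1 evaluates (7). Example 1 has $\varrho=1$, for which the smallest limiting value of $\Theta_U/\Theta$ is $\cos\omega$ with $\omega\tan(\omega/2)=\kappa$.

| Limiting value of $\Theta_U/\Theta$ | $0.9$ | $0.5$ | $0$ | $-0.5$ |
|---|---|---|---|---|
| $\varrho=1$ | 0.10 | 0.60 | 1.57 | 3.63 |
| $\varrho=0.5$ | 0.06 | 0.34 | 0.79 | 1.41 |
| $\varrho=0.2$ | 0.03 | 0.15 | 0.31 | 0.50 |

**Table 1:** Total private information, in nats, needed to bring the implemented effect down to a given multiple of the IPE.

## 5 Discussion

We have characterized what a dynamic IPE implies about modifying the actions of a privately informed decision maker. If actions come from an algorithm whose inputs are all logged and whose randomness is drawn afresh, then $\kappa=0$ and the two effects coincide. Otherwise, sequential unconfoundedness does not by itself determine even the sign of the implemented effect. Variables such as quotas and pacing states are therefore worth recording even when they are known not to be confounders.

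Our sharp results are limits as $T\to\infty$. At a fixed horizon, or with a fixed discount factor below one, we provide only the outer bound of Proposition 2. Assumption 1 also excludes permanent heterogeneity that makes the limit of the averaged $\Sigma_t$ random. We leave these cases, and inference on $\varrho$, to future work.

## A Proof of technical results

Write $\operatorname{av}_t$ for $T^{-1}\sum_{t=1}^T$. Constants $C$ do not depend on $t$, $T$ or truncation levels. Let $I_t=\mathbb E\,\mathrm{KL}(\pi_t^U\,\|\,\pi_t)=I(U;A_t\mid S_t)$. By Definition 1 and the chain rule, $I(U;Z)=\sum_tI_t$.

We use the Donsker–Varadhan inequality conditionally on $(U,S_t)$:
$$
\int\varphi\,d\pi_t^U\le\mathrm{KL}(\pi_t^U\,\|\,\pi_t)+\log\int e^\varphi\,d\pi_t. \tag{8}
$$
If $G(S_t,A_t)$ is centered and sub-Gaussian with proxy $b^2$ given $S_t$, optimizing (8) over multiples of $G$ gives
$$
\big\|\mathbb E[G\mid U,S_t]\big\|\le b\sqrt{2I_t}. \tag{9}
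$$

### A.1 Proof of Lemma 1

The kernels preserve total mass, so (1) implies $\mathbb E[h_t\mid U,S_t]=0$ and $\mathbb E[H_t\mid S_t]=0$. For bounded $\varphi(S_t,A_t)$, both $\mathbb E[h_t\varphi]$ and $\mathbb E[H_t\varphi]$ equal the derivative at zero of $\mathbb E\int\varphi(S_t,a)M_{t,\varepsilon}(da\mid A_t,S_t)$. Hence $\mathbb E[h_t\mid S_t,A_t]=H_t$.

We claim that the perturbed law of $(U,S_t)$ equals $1+\varepsilon N_{t-1}$ times its baseline law, up to $o(\varepsilon)$ in total variation. This is clear for $t=1$. For the induction step, compose with $\pi_t^UM_{t,\varepsilon}$.

- The remainder stays $o(\varepsilon)$.
- The term $1$ becomes $1+\varepsilon h_t$ up to $o(\varepsilon)$, by (1).
- In the term $\varepsilon N_{t-1}$, replacing $\pi_t^UM_{t,\varepsilon}$ by $\pi_t^U$ costs $o(\varepsilon)$, by dominated convergence.

Composing with the transition kernel proves the claim. Since $\Gamma$ is bounded, $\Theta_U=\mathbb E[\Gamma N_T]$.

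Let $\widehat N_t=\mathbb E[N_t\mid S_{t+1}]$. By part 2 of Definition 1, $\widehat N_t=\mathbb E[N_t\mid S_t,A_t]$. Conditioning $N_t=\widehat N_{t-1}+W_{t-1}+h_t$ gives
$$
\widehat N_t-\widehat N_{t-1}=H_t+r_t .
$$
This increment is a function of $(S_t,A_t)$ with mean zero given $S_t$. Therefore
$$
\Theta_U=\mathbb E[\Gamma\widehat N_T]=\sum_t\mathbb E[D_t(H_t+r_t)],
$$
which is (2). Orthogonality of martingale increments gives
$$
\|W_t\|^2=\|N_t\|^2-\|\widehat N_t\|^2=\sum_{s\le t}\big(\|h_s\|^2-\|H_s+r_s\|^2\big). \tag{10}
$$
Substituting $\|h_s\|^2=\|H_s\|^2+\|h_s-H_s\|^2$ yields (3). ∎

### A.2 Proof of Proposition 2

Let $m_t=\mathbb E[H_t\mid U,S_t]$ and write
$$
N_t=\sum_{s\le t}H_s-\sum_{s\le t}m_s+R_t. \tag{11}
$$
The increments of $R_t$ are the variables $h_s-H_s$ centered given $(U,S_s)$, so $\|R_t\|^2\le\Delta$. The first sum is observed. Hence, by (9),
$$
\|W_t\|\le\sqrt\Delta+b_H\sum_{s\le t}\sqrt{2I_s}.
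$$
Again by (9), $|\mathbb E[D_tr_t]|=|\mathbb E[D_tW_{t-1}]|\le b_D\sqrt{2I_t}\,\|W_{t-1}\|$. Sum over $t$ and use
$$
2\sum_{s<t}\sqrt{I_sI_t}\le\Big(\sum_t\sqrt{I_t}\Big)^2\le T\kappa .\qquad∎
$$

### A.3 Proof of Theorem 3

Both $\chi_B$ and $x\mapsto x-\chi_B(x)$ are 1-Lipschitz, and $|x-\chi_B(x)|\le\min(|x|,x^2/B)$. Applying $\chi_B$ coordinatewise, uniform integrability gives
$$
\epsilon_B:=\sup_{t,T}\|\zeta_t-\chi_B(\zeta_t)\|\to0\qquad\text{as }B\to\infty.
$$
The $\Sigma_t$ are also uniformly integrable, so the convergence in Assumption 1 holds in $L^1$. Let $\mathcal H$ be the Hilbert space with squared norm $\int_0^1|f|^2$, modulo null functions. Continuous functions are dense in it.

In Steps 1–4 we take any sequence of regular decision makers satisfying (4), and show that all limit points of $\Theta_U/T$ lie in $\mathcal I(\kappa)$. Put $w_t=W_t/\sqrt T$. Since $\sum_t\|h_t\|^2=O(T)$, identity (10) gives
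$$
\max_t\|w_t\|=O(1),\qquad \operatorname{av}_t\|r_t\|^2=O(1). \tag{12}
$$
In particular, the sets $\mathcal I_T(\kappa)$ are uniformly bounded.

**Step 1. Control the hidden score.** Let
$$
\widetilde N_t=\sum_{s\le t}\big\{\chi_B(h_s)-\mathbb E[\chi_B(h_s)\mid U,S_s]\big\}.
$$
By Azuma's inequality its $L^4$ norm is at most $CB\sqrt T$. By orthogonality, $\|N_t-\widetilde N_t\|\le\epsilon_B\sqrt T+\sqrt{\Delta_T}$. Centering given $S_{t+1}$ shows that $w_t$ is within $\epsilon_B+o(1)$ in $L^2$ of a variable whose $L^4$ norm is at most $CB$. Thus $\|w_t-\chi_\ell(w_t)\|\le\epsilon_B+o(1)+CB^2/\ell$, and
$$
\lim_{\ell\to\infty}\limsup_{T\to\infty}\max_t\|w_t-\chi_\ell(w_t)\|=0. \tag{13}
$$

Next fix $\ell$ and a continuous $c:[0,1]\to\mathbb R^2$, and write $c_t=c(t/T)$. We claim that
$$
\operatorname{av}_t\mathbb E\Big[\chi_\ell(w_{t-1})^2\,c_t^\top\{\Sigma_t-\Sigma(t/T)\}c_t\Big]\to0. \tag{14}
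$$
Divide $[0,1]$ into $J$ equal blocks, and let $t_0$ be the first period in the block containing $t/T$. If the bounded weight $\chi_\ell(w_{t-1})^2c_tc_t^\top$ is frozen at $t_0$, then (14) follows from Assumption 1.

The process $W$ is a difference of two martingales, each with total variance $O(T)$. Hence $\operatorname{av}_t\|w_{t-1}-w_{t_0-1}\|^2\le C/J$ for $T\ge J$. Freezing therefore changes the weights by a bounded amount that tends to zero in averaged $L^2$ as $J\to\infty$, uniformly in $T\ge J$. Uniform integrability of $\Sigma_t$ now proves (14).

**Step 2. Apply the information budget.** Let $G_t=c_t^\top\zeta_t$ and $\widetilde G_t=\chi_B(G_t)-\mathbb E[\chi_B(G_t)\mid S_t]$. By (12), replacing $G_t$ by $\widetilde G_t$ in $\operatorname{av}_t\mathbb E[G_tr_t]$ causes an error that vanishes as $B\to\infty$, uniformly in $T$. Moreover,
$$
\operatorname{av}_t\mathbb E[\widetilde G_tr_t]=T^{-1/2}\sum_t\mathbb E[\widetilde G_tw_{t-1}].
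$$
By Hoeffding's lemma and (9), replacing $w_{t-1}$ here by $\chi_\ell(w_{t-1})$ costs at most $B\sqrt{2\kappa}\max_t\|w_t-\chi_\ell(w_t)\|$.

Now apply (8) to $\varphi=T^{-1/2}\chi_\ell(w_{t-1})\widetilde G_t$. This function has $\pi_t$-mean zero and is bounded by $2B\ell/\sqrt T$. Also $\operatorname{Var}(\widetilde G_t\mid S_t)\le c_t^\top\Sigma_tc_t$, because $\chi_B$ is 1-Lipschitz. Hence
$$
\mathbb E[\varphi]\le I_t+\frac{e^{2B\ell/\sqrt T}}{2T}\,\mathbb E\big[\chi_\ell(w_{t-1})^2c_t^\top\Sigma_tc_t\big].
$$
Sum over $t$, and use (14) and $|\chi_\ell(x)|\le|x|$. Letting $T\to\infty$, then $\ell\to\infty$ with (13), and then $B\to\infty$, we obtain
$$
\operatorname{av}_t\mathbb E[c_t^\top\zeta_t\,r_t]\le\kappa+\tfrac12\operatorname{av}_t\big\{\|w_{t-1}\|^2\,|c|^2(t/T)\big\}+o(1). \tag{15}
$$

**Step 3. Pass to the limit.** By (12), the step functions $\tau\mapsto\mathbb E[\zeta_tr_t]$, with $t=\lceil\tau T\rceil$, are bounded in $L^2([0,1];\mathbb R^2)$. Pass to a subsequence along which they converge weakly to some $\alpha$. Expanding $\|r_t-c_t^\top\zeta_t\|^2\ge0$ gives, for every $\tau$ and every continuous $c$,
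$$
\liminf_T\frac1T\sum_{t<\tau T}\|r_t\|^2\ge\int_0^\tau\big(2c^\top\alpha-|c|^2\big).
$$
The left side is finite at $\tau=1$, so $c\mapsto\int_0^1c^\top\alpha$ is a bounded functional on $\mathcal H$. By the Riesz theorem, $\alpha=\Sigma g$ for some $g\in\mathcal H$. Letting $c\to g$ turns the right side into $\int_0^\tau|g|^2$. Identity (3) and $\Delta_T=o(T)$ then give
$$
0\le\limsup_T\|w_{\lceil\tau T\rceil-1}\|^2\le p(\tau):=-\int_0^\tau\big(2\langle g,e_H\rangle+|g|^2\big).
$$

By (15) and the reverse Fatou lemma,
$$
\int_0^1\langle c,g\rangle\le\kappa+\frac12\int_0^1p\,|c|^2
$$
for continuous $c$, and hence for all $c\in\mathcal H$. Take $c=g/(p+\delta)$ and let $\delta\downarrow0$. With the convention $0/0=0$, we conclude that
$$
p(0)=0,\qquad p'=-2\langle g,e_H\rangle-|g|^2,\qquad p\ge0,\qquad \int_0^1\frac{|g|^2}{p}\le2\kappa. \tag{16}
$$
Finally, (2) gives $\Theta_U/T\to\theta+\int_0^1\langle g,e_D\rangle$ along the subsequence.

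**Step 4. Change variables.** We show that the solutions of (16) are exactly the functions $g=-Fvf$ with $\int_0^1|f|^2\le e^{2\kappa}-1$.

Given such an $f$, differentiation shows that $p=F^2v$ satisfies the differential equation in (16). Moreover,
$$
\int_0^1\frac{|g|^2}{p}\le\int_0^1v|f|^2=\log\Big(1+\int_0^1|f|^2\Big)\le2\kappa.
$$

Conversely, suppose (16) holds, so that $|g|=0$ almost everywhere on $\{p=0\}$. Set $v(\tau)=\exp(-\int_0^\tau|g|^2/p)$. Set $f=-g/\sqrt{pv}$ on $\{p>0\}$ and $f=0$ elsewhere. Then $(1/v)'=|f|^2$, so $v$ agrees with (5) and $f$ meets the budget. Also
$$
(p/v)'=2\sqrt{p/v}\,\langle f,e_H\rangle .
$$
Integrating the derivative of $\sqrt{p/v+\delta}$ and letting $\delta\downarrow0$ gives $\sqrt{p/v}=F$. Thus $g=-Fvf$.

**Step 5. Construct a decision maker.** If $\kappa=0$, take $U$ constant. Otherwise, fix a continuous $f$ with $\int_0^1|f|^2<e^{2\kappa}-1$. Such functions give a dense subset of $\mathcal I(\kappa)$, since the functional in (6) is continuous on $\mathcal H$.

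Let the integer $B=B_T$ tend to infinity so slowly that $B^6=o(\sqrt T)$ and $B^2(B+C_B)^2=o(\Delta_T)$. Define
$$
\xi_t=f(t/T)^\top\Big\{\chi_B(\zeta_t)-\int\chi_B(\zeta_t)\,d\pi_t\Big\}.
$$
Then $|\xi_t|\le CB$ and $\max_t\|\xi_t-f(t/T)^\top\zeta_t\|\to0$.

Let $U$ have law $\nu_1$, the standard normal conditioned on $[-B,B]$. Along every history, define recursively
$$
\widehat U_t=\int u\,\nu_t(du),\qquad x_t(u)=\frac{(u-\widehat U_t)\,\xi_t}{\sqrt T},
$$
$$
\pi_t^u=\{1+x_t(u)\}\,\pi_t,\qquad \nu_{t+1}(du)=\{1+x_t(u)\}\,\nu_t(du).
$$
We have $|x_t|\le CB^2/\sqrt T\to0$, and $x_t$ integrates to zero against both $\pi_t$ and $\nu_t$. For large $T$, these are therefore probability measures. By induction and Bayes' rule, $\nu_t$ is the law of $U$ given $S_t$, and $A_t$ has law $\pi_t$ given $S_t$. The trajectory thus has law exactly $P$.

By Assumption 2 and linearity, $L_t^*(\xi_t\pi_t)=\dot\xi_t\pi_t$ with $\|\dot\xi_t\|\le C(B+C_B)$. The decision maker is consequently regular, with
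$$
h_t=\frac{H_t+T^{-1/2}(U-\widehat U_t)\dot\xi_t}{1+x_t(U)}.
$$
It follows that $\sum_t\|h_t-H_t\|^2\le CB^2(B+C_B)^2\le\Delta_T$ for large $T$.

**Step 6. Compute her information and effect.** Define
$$
\Lambda_t=\frac1T\sum_{s<t}\xi_s^2,\qquad F_t=\frac1T\sum_{s<t}\mathbb E[\xi_sH_s\mid S_s],\qquad v_t=\operatorname{Var}(U\mid S_t).
$$
Replacing each $\xi_s^2$ by its conditional mean changes $\Lambda_t$ by $O(B^2/\sqrt T)$ in $L^2$. Assumption 1 then shows that $\Lambda_t-\int_0^{t/T}|f|^2$ and $F_t-F(t/T)$ tend to zero in $L^1$, uniformly in $t$.

Since $\sum_s|x_s|^3\le CB^6/\sqrt T\to0$, we have uniformly
$$
\prod_{s<t}\{1+x_s(u)\}=\exp\Big\{\sum_{s<t}\big(x_s(u)-\tfrac12x_s(u)^2\big)+o(1)\Big\}.
$$
The sum is a quadratic in $u$ with leading coefficient $-\Lambda_t/2$. Thus $\nu_t$ is within a uniform factor $1+o(1)$ of a law $\mathcal N(\mu_t,(1+\Lambda_t)^{-1})$ conditioned on $[-B,B]$, and so is its variance. Conditioning a normal law on an interval reduces its variance, so $v_t\le2$ for large $T$.

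For a large fixed $M$ and $B\ge M$, the event $|\mu_t|>M$ forces $\mathbb E[U^2\mid S_t]\ge M^2/C$. As $\mathbb E[U^2]\le1$, the centers $\mu_t$ are bounded in probability, uniformly in $t$. The conditioning on $[-B,B]$ is therefore asymptotically negligible, and $v_t-v(t/T)\to_p0$ uniformly in $t$.

Expanding $I_t=\mathbb E\int(1+x_t)\log(1+x_t)\,d\pi_t$ and using uniform integrability, we find
$$
I(U;Z)=\frac{1+o(1)}2\operatorname{av}_t\mathbb E[v_t\xi_t^2]\ \to\ \frac12\int_0^1v|f|^2=\frac12\log\Big(1+\int_0^1|f|^2\Big)<\kappa .
$$
So (4) holds for large $T$.

The posterior update gives $r_t=T^{-1/2}\xi_t\operatorname{Cov}(N_{t-1},U\mid S_t)$. In (11), we have $m_s=T^{-1/2}(U-\widehat U_s)\,\mathbb E[\xi_sH_s\mid S_s]$. Hence
$$
r_t=-\xi_t\Big\{F_tv_t-T^{-1/2}\operatorname{Cov}(R_{t-1},U\mid S_t)\Big\}.
$$
The last term in braces has $L^2$ norm at most $\sqrt{2\Delta_T/T}\to0$. With $g=-Fvf$, it follows that $r_t-g(t/T)^\top\zeta_t\to_p0$ uniformly in $t$.

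This difference has bounded averaged second moment by (12), and $D_t^2$ is uniformly integrable. Its product with $D_t$ therefore tends to zero in averaged $L^1$. By (2),
$$
\Theta_U/T\ \to\ \theta-\int_0^1Fv\,\langle f,e_D\rangle .
$$

A diagonal argument now reaches every point of $\mathcal I(\kappa)$. Together with Steps 1–4 and the uniform boundedness of the sets, this gives Hausdorff convergence. ∎

### A.4 Proof of Theorem 4

After rescaling the coordinates of $f$, we may assume $\sigma_H=\sigma_D=1$, so that $\theta=\varrho$. The set $\mathcal I(\kappa)$ is an interval, being the continuous image of a ball. Replacing $\Gamma$ by $-\Gamma$ shows that it suffices to find its infimum.

The case $\kappa=0$ is immediate. For any solution of (16), $\int_0^1|e_H+g|^2=1-p(1)\le1$. By Cauchy–Schwarz the infimum is at least $-1$, which settles $\varrho=-1$.

Assume now that $\kappa>0$ and $\varrho>-1$. On $(\arccos\varrho,\pi)$, the left side of (7) is a product of positive, strictly increasing continuous functions, and it runs from $0$ to $\infty$. The root is therefore well defined. For $\omega$ in this range, write $b=\varrho-\cos\omega>0$.

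**Step 1. Lower bound.** Take $\omega>\omega(\varrho,\kappa)$ and let $Q(y)=1+2y\cos\omega+y^2$. Then
$$
b\int_0^\infty\frac{dy}{Q(y)}=\frac{b\,\omega}{\sin\omega}>\kappa .
$$
Given a solution of (16), we can therefore define a bounded, absolutely continuous function $y\ge0$ by
$$
b\int_0^{y(\tau)}\frac{dz}{Q(z)}=\frac12\int_\tau^1\frac{|g|^2}{p}.
$$
It satisfies $y(1)=0$ and $p\,y'=-Q(y)|g|^2/(2b)$ almost everywhere.

Since $|e_D+ye_H|^2=Q(y)+2by$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$
\langle g,e_D+ye_H\rangle\ge-b-\frac{Q(y)+2by}{4b}\,|g|^2 .
$$
Rearranging and using (16),
$$
\langle g,e_D\rangle+b\ \ge\ -\frac y2\big(2\langle g,e_H\rangle+|g|^2\big)-\frac{Q(y)|g|^2}{4b}\ =\ \frac12(yp)'.
$$
The right side integrates to zero, because $p(0)=y(1)=0$. Hence $\varrho+\int_0^1\langle g,e_D\rangle\ge\varrho-b=\cos\omega$. Now let $\omega\downarrow\omega(\varrho,\kappa)$.

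**Step 2. Attainment.** Take $\omega=\omega(\varrho,\kappa)$ and $k=b/\sin\omega$, so that $k\omega=\kappa$. For $\phi\in[0,\omega]$, let
$$
n(\phi)=\sin(\omega-\phi)\,e_H+\sin\phi\;e_D .
$$
Then $|n|^2=\sin^2\omega+2b\sin\phi\sin(\omega-\phi)>0$. Let $c_0=\int_0^\omega|n|^2d\phi$, parametrize $[0,1]$ by $d\tau=|n|^2d\phi/c_0$, and set
$$
f=\sqrt{2kc_0}\;e^{k\phi}\,\frac{n}{|n|^2}.
$$
We have $\int_0^\tau|f|^2=e^{2k\phi}-1$. The budget in (6) is thus met with equality, and $v=e^{-2k\phi}$. Since $\langle n,e_H\rangle=\sin\omega\,(\cos\phi+k\sin\phi)$,
$$
F=\sqrt{2k/c_0}\;\sin\omega\;e^{k\phi}\sin\phi .
$$
Consequently,
$$
\int_0^1Fv\,\langle f,e_D\rangle\,d\tau=\frac{2b}{c_0}\int_0^\omega\sin\phi\,\langle n,e_D\rangle\,d\phi .
$$
The reflection $\phi\mapsto\omega-\phi$ exchanges the two terms of
$$
|n|^2=\sin\phi\,\langle n,e_D\rangle+\sin(\omega-\phi)\,\langle n,e_H\rangle ,
$$
so the last integral equals $c_0/2$. The value in (6) is therefore $\varrho-b=\cos\omega$.

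The statements about signs follow from monotonicity in (7), whose left side equals $\pi\rho/2$ at $\omega=\pi/2$. ∎

### A.5 Proof of Corollary 5

By Theorem 4, for large $T$ the denominators $\Theta_U^c/T$ lie in a fixed compact subset of $(0,\infty)$. The ratios are therefore uniformly bounded, and a sequence of them tends to $\mu$ exactly when $(\Theta_U-\mu\Theta_U^c)/T\to0$.

This difference is the per-period implemented effect for the outcome $\Gamma-\mu\Gamma^c$. If its limiting identified set contains zero, the convergence can be achieved along the whole sequence. Otherwise it cannot be achieved along any subsequence.

When $\sigma_D(\mu)>0$, Theorem 4 shows that the limiting set contains zero if and only if
$$
\kappa\ge\frac\pi2\,\frac{|\theta-\mu\theta^c|}{\sigma_H\,\sigma_D(\mu)}.
$$
When $\sigma_D(\mu)=0$, the limiting set is $\{0\}$ by Theorem 3 and $\theta=\mu\theta^c$, so the stated inequality also holds. Uniform boundedness then gives Hausdorff convergence. ∎
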